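\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amssymb,geometry,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{thmA}{Theorem A}
\newtheorem*{thmB}{Theorem B}
\newtheorem*{corB}{Corollary B}
\newtheorem*{thmC}{Theorem C}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\I}{\mathrm{I}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\disc}{\operatorname{disc}}
\newcommand{\Leb}{\mathcal{L}}
\newcommand{\Err}{\mathcal{E}}

\begin{document}

\title[Arbitrarily Slow Approximation of OT]{Arbitrarily Slow Approximation
of Optimal Transport with Polynomial Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fully discrete approximations of a compact optimal transport problem converge
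when the optimal plan is unique and induced by a map. We show that these
hypotheses imply no rate of convergence, even for Lebesgue marginals on $[0,1]$
and polynomial costs of fixed degree. Given any sequence $r_N\downarrow0$, we
construct two such problems. In the first, the optimal map is at $L^1$ distance
at least $r_N$ from every step function with $N$ steps, for all large $N$. In
the second, the optimal map is the identity, but all exact discrete solutions
on a staggered uniform grid with $N$ cells have error at least $r_N$ for large
$N$. These costs have real coefficients. On the unit square the second
phenomenon occurs with integer coefficients for every computable rate, with a
degree that depends on the rate.
\end{abstract}

\maketitle

\noindent{\small\textsc{Keywords:} optimal transport, discrete approximation,
polynomial costs, lower bounds, systems of isometries.\\
\textsc{MSC 2020:} 49Q22, 65K99, 37E05, 90C08.}

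\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

This paper concerns the speed at which discretizations of Optimal Transport
(OT) converge. Frungillo \cite{Fr} proved that, on compact spaces, continuity of
the cost and uniqueness of the solution suffice for the convergence of discrete
plans and maps. He obtained a rate for the optimal values only. Two of the
examples with which he tests his results have Lebesgue marginals on $[0,1]$ and
a polynomial cost. In this class one might expect a power rate for plans and
maps too, by analogy with the \L ojasiewicz inequality. Our purpose is to show
that the convergence can instead be as slow as one likes. We first fix the
setting.

\subsection*{OT Problems and Uniqueness}

Throughout, $X=Y=[0,1]^d$, both marginals are the Lebesgue measure $\Leb$, and
the cost $c$ is a polynomial on $X\times Y$. A \emph{plan} is a measure $\pi$ on
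$X\times Y$ with these marginals. Its cost is $\I[\pi]=\int c\,d\pi$, and $\I_*$
denotes the least cost of a plan. As in \cite{Fr}, we consider two hypotheses.
\begin{itemize}
\item[(KU)] Exactly one plan $\pi_*$ has cost $\I_*$.
\item[(SU)] Hypothesis (KU) holds, and $\pi_*=(\Id\times T_*)_\#\Leb$ for a map
$T_*$.
\end{itemize}

\subsection*{Discrete Plans and Their Projections}

Take finite partitions $\{E_i\}$ of $X$ and $\{F_j\}$ of $Y$ into Borel sets of
diameter at most $h$, with points $x_i\in E_i$ and $y_j\in F_j$. An
\emph{$h$-plan} is a measure $\pi_h=\sum\pi_{ij}\delta_{(x_i,y_j)}$ with
marginals $\sum\Leb[E_i]\delta_{x_i}$ and $\sum\Leb[F_j]\delta_{y_j}$. It is
\emph{$\varepsilon$-optimal} if its cost exceeds the minimum among such measures
by at most $\varepsilon$, and \emph{optimal} if $\varepsilon=0$. A
\emph{projection map} $T_h$ is constant on each $E_i$, where it equals the
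barycenter or a geometric median of the points $y_j$ with weights
$\pi_{ij}/\Leb[E_i]$.

Plans are compared in the Wasserstein distance $W_1$, for the maximum of the two
Euclidean metrics on $X\times Y$. Maps are compared by
\[
d_1(T,T')=\int_X|T-T'|\,d\Leb,\qquad
\disc_1(T,T')=\sum\nolimits_i\Leb[E_i]\,|T(x_i)-T'(x_i)|.
\]
Lower bounds for these quantities also hold for their versions with exponent
$p>1$.

If $\omega_c$ is the modulus of continuity of $c$, then Theorems A and B of
\cite{Fr} say that $\varepsilon$-optimal $h$-plans satisfy
\begin{equation}\label{eq:source}
|\I[\pi_h]-\I_*|\le\omega_c(h)+\varepsilon,
\end{equation}
and that, as $h,\varepsilon\to0$, we have $W_1(\pi_h,\pi_*)\to0$ under (KU) and
$d_1(T_h,T_*)\to0$ under (SU).

\subsection*{Main Results}

A \emph{rate} is a nonincreasing sequence $(r_N)_{N\ge1}$ of positive numbers
tending to zero. Our first result shows that the optimal map itself can be
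arbitrarily hard to approximate.

\begin{thmA}
Let $d=1$ and let $(r_N)$ be a rate. There is a cost $c\in\mathbb R[x,y]$ of
degree $32$ satisfying \emph{(SU)} such that, for all large $N$,
\[
d_1(T,T_*)\ge r_N
\]
for every $T:[0,1]\to[0,1]$ of total variation at most $N$.
\end{thmA}

In particular, the bound holds for every projection map built on a partition of
$X$ into $N$ intervals. The mesh may be adaptive, and the points, the solver and
the type of projection play no role.

The second result shows that regularity of $T_*$ does not restore a rate, and
that plans are affected as well as maps. The \emph{staggered $N$-grid} divides
both $X$ and $Y$ into $N^d$ equal cubes, with $x_i$ at the lower corners and
$y_j$ at the centers. Let $\pi_{\Id}=(\Id\times\Id)_\#\Leb$ and
\[
\Err_N(c)=\min_{\pi_N}\ \min\big\{W_1(\pi_N,\pi_{\Id}),\ d_1(T_N,\Id),\
\disc_1(T_N,\Id)\big\}.
\]
Here $\pi_N$ ranges over the optimal discrete plans on that grid, and $T_N$ is
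the barycentric projection of $\pi_N$.

\begin{thmB}
Let $d=1$ and let $(r_N)$ be a rate. There is a cost $c\in\mathbb R[x,y]$ of
degree $98$ satisfying \emph{(SU)} with $T_*=\Id$ such that $\Err_N(c)\ge r_N$
for all large $N$.
\end{thmB}

It follows that the Kantorovich problem with a polynomial cost obeys no
inequality of \L ojasiewicz type, whatever modulus replaces the power.

\begin{corB}
Let $d=1$ and let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing with
$\omega(0^+)=0$. There is a polynomial cost of degree $98$ satisfying
\emph{(SU)} for which no constant $C$ makes
$W_1(\pi,\pi_*)\le C\,\omega(\I[\pi]-\I_*)$ true for all plans $\pi$.
\end{corB}

The costs above encode the rate in two real parameters. In dimension two this
can be avoided. Call a rate \emph{computable} if it is a computable sequence of
rational numbers.

\begin{thmC}
Let $d=2$ and let $(r_N)$ be a computable rate. There is a polynomial cost $c$
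with integer coefficients satisfying \emph{(SU)} with $T_*=\Id$ such that
$\Err_N(c)\ge r_N$ for all large $N$.
\end{thmC}

We add three comments. First, the degree in Theorem C depends on the rate.
Within its class the theorem is optimal for plans, since every such cost admits
some computable rate (Proposition \ref{prop:computable}). Second, the vertex
solutions of the discrete problem are permutations. For them the geometric
median and barycentric projections coincide, so Theorems B and C cover both.
Third, those two theorems need the points $x_i$ and $y_i$ to differ, because
otherwise the diagonal would be an optimal discrete plan.

\subsection*{Related Work and Our Contribution}

Power rates are known under structural assumptions on the problem. For the
quadratic cost and regular maps, Berman \cite{Be} and Li and Nochetto \cite{LN}
obtain the order $h^{1/2}$. Gallou\"et, M\'erigot and Thibert \cite{GMT} prove
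stability for other costs when the potential is strongly $c$-concave. Ford
\cite{Fo} proves H\"older stability and coercivity of quadratic optimal plans,
with sharp exponents, when one marginal is upper Ahlfors regular of dimension
greater than $d-1$. In the negative direction, Letrouit \cite{Le} shows that
stability for the quadratic cost deteriorates for unbounded densities and near
configurations where uniqueness is lost.

With a $C^\infty$ cost it is easy to defeat H\"older coercivity, by making $c$
flat along the diagonal. Polynomials allow no such flatness. To our knowledge,
it was not known whether (SU) implies a power rate for polynomial or analytic
costs with uniform marginals. Our examples exclude every rate, and each of them
is a single problem for which the lower bound holds at all large $N$.

The construction borrows from several sources. The link between uniqueness and
the combinatorics of chains in the support is due to Hestir and Williams
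\cite{HW}, Ahmad, Kim and McCann \cite{AKM}, and McCann and Rifford \cite{MR}.
The system of three translations in Section \ref{sec:bands} is of the thin type
discovered by Levitt \cite{Lv}, and its renormalization is the algorithm of
Arnoux and Rauzy \cite{AR}. The closest earlier work is that of Dynnikov and
Skripchenko \cite{DS}, from which we take the recursion \eqref{eq:widths}. They
show that, if its coefficients grow fast, repeated removal of the leaves of the
orbit graphs spares a set of positive measure. We alternate large and small
coefficients, so that almost everything is removed, but slowly. Theorem C uses
Conway's arithmetic encoding \cite{Co} of register machines \cite{Mi}, and the
simulation of machines by planar maps goes back to Moore \cite{Mo}. What we add
is the quantitative analysis of these systems as transport problems, their
realization by polynomial costs with Lebesgue marginals, and the passage to
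exact discrete solutions.

\subsection*{Outline}

Section \ref{sec:bands} studies a linear equation whose unique solution
oscillates at prescribed scales. Section \ref{sec:maps} turns it into an OT
problem and proves Theorem A. Section \ref{sec:id1} associates polynomial costs
to networks of maps and proves Theorem B and its corollary. Theorem C is proved
in Section \ref{sec:id2}, using an arithmetic lemma established in the Appendix.

\section{Orientations of Three Bands}\label{sec:bands}

Identities between measurable functions are understood almost everywhere.

\subsection{Orientations}

Let $\ell=(\ell_0,\ell_1,\ell_2)$ be nonnegative numbers with sum $L>0$.
Consider the graph on $(0,L)$ that joins $t$ to $t+L-\ell_i$ for each
$t\in(0,\ell_i)$. We ask every edge to divide a unit of mass between its
endpoints so that every vertex receives one unit.

\begin{definition}
An \emph{orientation} of $\ell$ is a triple of measurable functions
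$f_i:(0,\ell_i)\to[0,1]$ such that
\begin{equation}\label{eq:orientation}
\sum_{i=0}^2\big[f_i(t)+\bar f_i(t-L+\ell_i)\big]=1\quad\text{on }(0,L).
\end{equation}
Here $f_i$ and $\bar f_i=1-f_i$ are both extended by zero outside $(0,\ell_i)$.
An orientation is \emph{integral} if its values lie in $\{0,1\}$, and
\emph{half-integral} if they lie in $\{0,\frac12,1\}$.
\end{definition}

Replacing $t$ by $L-t$ in \eqref{eq:orientation} shows that
$f_i^\sigma(t)=\bar f_i(\ell_i-t)$ is again an orientation. We call $f$
\emph{symmetric} if $f^\sigma=f$.

\begin{lemma}\label{lem:step}
Let $\ell_1\ge\ell_2\ge0$, $s=\ell_1+\ell_2>0$, $\ell_3\ge0$ and
$\ell_0=ks+\ell_3$, where $k\ge1$ is an integer. Then
\[
(f_0,f_1,f_2)\mapsto(f_1,f_2,f_0|_{(0,\ell_3)})
\]
is a bijection from the orientations of $(\ell_0,\ell_1,\ell_2)$ to those of
$(\ell_1,\ell_2,\ell_3)$. Its inverse preserves symmetry and half-integrality.
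Moreover, $f_0$ is $s$-periodic on $(0,\ell_0)$ and
\begin{equation}\label{eq:period}
f_0=1-f_1-f_2\ \text{ on }(0,s),\qquad
f_0=0\ \text{ on }(\ell_3,\ell_3+\ell_2).
\end{equation}
\end{lemma}

\begin{proof}
Consider a triple $(a,\ell_1,\ell_2)$ with $a\ge s$. The function
$G(t)=\bar f_1(t+\ell_1)+\bar f_2(t+\ell_2)$ vanishes outside $(-\ell_1,0)$.
Written on $(a,a+s)$ and on $(0,a)$, equation \eqref{eq:orientation} becomes,
respectively,
\begin{align}
f_0(t)&=G(t-a)&&\text{on }(a-s,a),\label{eq:right}\\
f_0(t)+f_1(t)+f_2(t)+\bar f_0(t-s)&=1&&\text{on }(0,a).\label{eq:left}
\end{align}
Let $g=f_0|_{(0,a-s)}$. Given \eqref{eq:right}, equation \eqref{eq:left} reads
\[
g(t)+f_1(t)+f_2(t)+\bar g(t-s)+G(t-a)=1\quad\text{on }(0,a).
\]
This says that $(g,f_1,f_2)$ is an orientation of $(a-s,\ell_1,\ell_2)$.
Conversely, the last equation forces $0\le G\le1$, so \eqref{eq:right} extends
$g$ in exactly one way to an orientation of $(a,\ell_1,\ell_2)$. Applying this
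$k$ times gives the bijection.

Now take $a=\ell_0$. Equation \eqref{eq:left} gives $f_0(t)=f_0(t-s)$ for $t>s$,
and the first identity in \eqref{eq:period} for $t<s$. By \eqref{eq:right},
$f_0$ vanishes on $(\ell_0-s,\ell_0-\ell_1)$. A translation by $(k-1)s$ gives
the second identity.

Periodicity and the first identity show that the inverse preserves
half-integrality. Periodicity also gives $f_0(\ell_0-t)=f_0(\ell_3-t)$ on
$(0,\ell_3)$, so the bijection commutes with $\sigma$.
\end{proof}

\subsection{Choice of the Widths}

Fix integers $k_n\ge2$, $n\ge0$, such that $k_n=2$ for odd $n$ and
$k_n\to\infty$ along even $n$. For every sequence of positive integers $k_n$
there are, by \cite[Lemma 2]{DS}, positive numbers $\ell_n$ with
\begin{equation}\label{eq:widths}
\ell_n=k_ns_n+\ell_{n+3},\qquad s_n:=\ell_{n+1}+\ell_{n+2}\qquad(n\ge0).
\end{equation}
We normalize them by $\ell_0+\ell_1+\ell_2=1$. Then $(\ell_n)$ decreases,
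$\ell_0\ge\frac23$ and $s_n\le1/k_n$.

\begin{proposition}\label{prop:bands}
The triple $\ell=(\ell_0,\ell_1,\ell_2)$ has the following properties.
\begin{itemize}
\item[i)] It has exactly one orientation $f$, which is integral and symmetric.
\item[ii)] For even $n$, the interval $(0,\ell_0)$ contains disjoint intervals
of length $s_n$ and total length at least $3^{-n-1}$, in each of which the sets
$\{f_0=0\}$ and $\{f_0=1\}$ both have measure at least $s_n/4$.
\item[iii)] For even $n\ge2$, there is a triple $\ell'$ with
$0\le\ell_i-\ell_i'\le\ell_i/k_n$ that has a symmetric half-integral orientation
$f'$ with $\Leb[\{f_0'=\frac12\}]\ge3^{-n-1}$.
\end{itemize}
\end{proposition}

\begin{proof}
Suppose first that $f$ is an orientation of $\ell$. Lemma \ref{lem:step} yields
orientations $(f_n,f_{n+1},f_{n+2})$ of $(\ell_n,\ell_{n+1},\ell_{n+2})$ for all
$n$. We regard functions on intervals as blocks, and denote by juxtaposition the
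result of placing them side by side. Let $F_n$ be the block $f_n$, and let $P_n$
be its restriction to $(0,s_n)$. Let $\mathbf0_n$ and $\mathbf1_n$ be the
constant blocks of length $\ell_n$. By \eqref{eq:period}, on the four intervals
into which $\ell_{n+3}$, $s_{n+1}$ and $\ell_{n+1}$ divide $(0,s_n)$, the
function $f_n$ equals $f_{n+3}$, $0$, $1-f_{n+1}$ and $1$. Together with
periodicity this gives
\begin{equation}\label{eq:blocks}
F_n=P_n^{\,k_n}F_{n+3},\qquad
P_n=F_{n+3}\;\mathbf0_{n+2}\;\bar P_{n+1}^{\,k_{n+1}-1}\;\bar F_{n+4}\;
\mathbf1_{n+2}.
\end{equation}
We record three proportions.
\begin{itemize}
\item[(a)] The copies of $P_n$ fill at least $\frac23$ of $F_n$, because
$\ell_{n+3}\le s_n$.
\item[(b)] The copies of $\bar P_{n+1}$ fill at least $\frac13$ of $P_n$,
because
$s_n=k_{n+1}s_{n+1}+\ell_{n+2}+\ell_{n+4}\le(k_{n+1}+1)s_{n+1}$.
\item[(c)] For even $n$, each constant block fills at least $\frac14$ of $P_n$,
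because $s_n=3\ell_{n+2}+2\ell_{n+3}+\ell_{n+4}\le4\ell_{n+2}$.
\end{itemize}

Let $\theta$ be the supremum, over all blocks $F_n$ and $P_n$, of the proportion
of the block on which the value is not in $\{0,1\}$. By (c), this proportion is
at most $\theta/2$ for $P_n$ with $n$ even. By (b), it is at most $5\theta/6$
for $P_n$ with $n$ odd. By (a), it is at most $8\theta/9$ for every $F_n$. Hence
$\theta=0$, and every orientation of $\ell$ is integral. The average of two
orientations is an orientation, so there is at most one, and it is symmetric.

By (a) and (b), the block $F_0$ contains disjoint copies of $P_n$ or $\bar P_n$
of total length at least $\frac23\,3^{-n}\ell_0\ge3^{-n-1}$. With (c), this
proves ii) once we know that $f$ exists.

For iii), put $\ell_n'=\ell_n$ and $\ell'_{n+1}=\ell'_{n+2}=0$, and define
$\ell'_m$ for $m<n$ by the recursion \eqref{eq:widths}. The differences
$e_m=\ell_m-\ell'_m$ are nonnegative, $e_n=0$, and
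\[
e_{n-1}=2\ell_{n+1}+\ell_{n+2}\le\frac{2\ell_n}{k_n}\le\frac{\ell_{n-1}}{k_n},
\qquad
e_{n-2}=k_{n-2}e_{n-1}+\ell_{n+1}\le\frac{\ell_{n-2}}{k_n}.
\]
The recursion then gives $e_m\le\ell_m/k_n$ for all $m\le n$.

The constant $\frac12$ is a symmetric orientation of $(\ell_n,0,0)$. By Lemma
\ref{lem:step}, it determines a symmetric half-integral orientation $f'$ of
$\ell'$. The corresponding block $P'_{n-1}$ is identically $\frac12$ by
\eqref{eq:period}. The proofs of (a) and (b) apply to $F'_0$ and to
$P'_0,\dots,P'_{n-2}$. Since $\ell'_0\ge\frac13$, we obtain
$\Leb[\{f'_0=\frac12\}]\ge\frac23\,3^{-(n-1)}\ell'_0\ge3^{-n-1}$.

Finally, let $n\to\infty$ along even values. Then $\ell'\to\ell$, and a
subsequence of the orientations $f'$, extended by zero, converges weakly-$*$ in
$L^\infty(\mathbb R)$. Testing \eqref{eq:orientation} against continuous
functions shows that the limit is an orientation of $\ell$.
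\end{proof}

\begin{remark}\label{rem:choice}
Given a rate $(r_N)$, we choose $(k_n)$ as follows. Take integers
$N_0<N_2<N_4<\cdots$ with $N_n\ge4^n$ and $r_{N_n}\le4^{-n}$, and set
$k_n=4^nN_{n+2}$ for even $n$. For $N\ge N_2$, let $n=n(N)$ be the even integer
with $N_n\le N<N_{n+2}$. Then $n(N)\to\infty$ and
\begin{equation}\label{eq:choice}
\max\{r_N,\ 1/N,\ N/k_n\}\le4^{-n}.
\end{equation}
This choice, and the resulting triple $\ell$, are used for Theorems A and B.
\end{remark}

\section{Slow Approximation of Optimal Maps}\label{sec:maps}

We want a cost whose optimal plans correspond to the orientations of $\ell$. The
obstacle is that a polynomial vanishing on a segment vanishes on the whole line.
We cut the lines into segments by means of a dual potential that is only
piecewise polynomial.

\subsection{A Cost with Prescribed Contact Set}

We work with Lebesgue measure on $[0,16]$ and rescale at the end. For $i=0,1,2$
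let
\[
\alpha_i=9+3i,\qquad\beta_i=\alpha_i-1+\ell_i,\qquad
A_i=[\alpha_i,\alpha_i+\ell_i].
\]
Put $A=A_0\cup A_1\cup A_2$ and $\Lambda=[0,1]\cup A$, and define
\[
p(t)=\prod_{i=0}^2\Big(1-\frac{t^2}{\alpha_i^2}\Big)^2
\Big(1-\frac{t^2}{\beta_i^2}\Big)^2,\qquad
g(z)=-z(z-1)\prod_{i=0}^2(z-\alpha_i)(z-\alpha_i-\ell_i).
\]
Then $\Lambda=\{g\ge0\}$. Write $g=g_+-g_-$. Since $p$ is even and $p(0)=1$,
there is $K>0$ with $|1-p(t)|\le Kt^2$ for $|t|\le16$. Fix
$M>K\max_{[0,16]}g_-$ and let
\begin{equation}\label{eq:costA}
c(x,y)=p(y-x)\,\big[g(x)+g(y)+2M(y-x)^2\big].
\end{equation}
This polynomial has degree $24+8=32$.

\begin{proposition}\label{prop:costA}
The cost \eqref{eq:costA} satisfies \emph{(SU)} on $[0,16]$. If $f$ is the
orientation of $\ell$, then
\begin{equation}\label{eq:mapA}
T_*(9+t)=t+s_0\,\bar f_0(t)\quad\text{for a.e. }t\in(0,\ell_0).
\end{equation}
\end{proposition}

\begin{proof}
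We have $c(x,y)+g_-(x)+g_-(y)=H(x,y-x)+H(y,y-x)$, where
\[
H(z,t)=p(t)g_+(z)+(1-p(t))g_-(z)+Mt^2p(t).
\]
If $t=0$ then $H=g_+(z)$, and if $p(t)=0$ then $H=g_-(z)$. In all other cases
$H>0$. This is clear when $p(t)\le1$, and for $p(t)>1$ it follows from
$H\ge(M-Kg_-(z))t^2$. Thus $c(x,y)\ge-g_-(x)-g_-(y)$, with equality exactly on
\[
\Gamma=\{(x,x):g(x)\le0\}\cup\{(x,y)\in\Lambda^2:p(y-x)=0\}.
\]
If some plan is concentrated on $\Gamma$, the optimal plans are therefore
exactly the plans concentrated on $\Gamma$.

Suppose that $x,y\in\Lambda$ and $x-y\in\{\alpha_i,\beta_i\}$. Then $x-y\ge8$,
whereas $A$ has diameter at most $7$. Hence $y\in[0,1]$ and $x\in A_j$ for some
$j$. Since $|x-y-\alpha_j|\le1$, we get $j=i$. So, up to finitely many points,
$\Gamma$ consists of the diagonal outside $\Lambda$, the six segments
\[
(\alpha_i+t,\ t),\qquad(\alpha_i+t,\ t+1-\ell_i),\qquad0<t<\ell_i,
\]
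and their reflections in the diagonal.

A plan on $\Gamma$ is thus the sum of the identity plan outside $\Lambda$, a
plan from $A$ to $[0,1]$ on the six segments, and the reflection of another such
plan. To describe a plan on the segments, let $f_i(t)$ be the fraction of the
mass at $\alpha_i+t$ that is sent to $t$. The condition on the second marginal
is precisely \eqref{eq:orientation}. By Proposition \ref{prop:bands}, exactly
one plan is concentrated on $\Gamma$.

Because $f$ is integral, this plan is induced by a map on $A$. For the same
reason exactly one of the six terms in \eqref{eq:orientation} is nonzero at
almost every point, so the plan is induced by a map on $[0,1]$ too. Formula
\eqref{eq:mapA} follows from $1-\ell_0=s_0$.
\end{proof}

\subsection{Proof of Theorem A}

Let $T:[0,16]\to[0,16]$ have total variation at most $16N$, and let $n=n(N)$.
Consider one of the intervals $J$ in Proposition \ref{prop:bands} ii). For every
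constant $v$,
\[
\int_J|v-s_0\bar f_0|\,dt\ge\frac{s_n}4\big(|v|+|v-s_0|\big)\ge\frac{s_0s_n}4.
\]
If $v_J$ is the variation of $T$ on $9+J$, then $T(9+t)-t$ differs on $J$ from a
constant by at most $v_J+s_n$. Hence \eqref{eq:mapA} gives
\[
\int_{9+J}|T-T_*|\,dx\ge s_n\Big(\frac{s_0}4-s_n\Big)-s_nv_J.
\]
For large $N$ we have $s_n\le s_0/8$. Summing over $J$ and using
\eqref{eq:choice}, we obtain
\[
\int_0^{16}|T-T_*|\,dx\ge\frac{s_0}8\,3^{-n-1}-\frac{16N}{k_n}
\ge\frac{s_0}8\,3^{-n-1}-16\cdot4^{-n}.
\]
For large $N$ the right side exceeds $16^2\cdot4^{-n}\ge16^2r_N$. The cost
$c(16x,16y)$ on $[0,1]^2$ therefore has the required properties. \qed

\subsection{Discussion}

For projection maps, some restriction on the shape of the cells is needed in a
statement about best approximation. Indeed, \cite{Fr} allows arbitrary Borel
cells. On cells $E\cap T_*^{-1}(F)$, with $E$ and $F$ intervals of length $h$,
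the map $T_*$ is within $h$ of a constant. Such cells, however, are defined in
terms of the solution.

\section{Slow Convergence to the Identity I}\label{sec:id1}

We now use nonnegative costs that vanish on the diagonal and on a finite union of
ovals. The identity is the only solution when no mass can circulate along the
ovals. On a staggered grid, staying near the diagonal has a small positive cost,
and this makes the discrete solution use approximate circulations.

\subsection{Networks and Their Costs}

\begin{definition}
A \emph{network} is a finite directed graph in which each edge $e$ carries a
homeomorphism $\Phi_e$ between two closed boxes in $[0,1]^d$. Consider finite
measures $\gamma_e$ on $[0,1]^d\times[0,1]^d$ such that, at each vertex $i$, the
first marginals of the outgoing edges and the second marginals of the incoming
edges have the same sum $m_i$. The \emph{mass} of this family is the total mass
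of all the $\gamma_e$. The family is
\begin{itemize}
\item[i)] a \emph{circulation} if each $\gamma_e$ is concentrated on the graph
of $\Phi_e$, and $m_i\le(w_1\cdots w_d)^{-1/2}\,dw$ for all $i$;
\item[ii)] a \emph{$\delta$-flow} if each $\gamma_e$ is concentrated on pairs
$(w,w')$ with $w$ in the domain of $\Phi_e$ and $|w'-\Phi_e(w)|\le\delta$, and
$m_i\le dw$ for all $i$.
\end{itemize}
\end{definition}

A network is \emph{elementary} if it has no loops and each $\Phi_e$ acts on each
coordinate by a map of the form
\begin{equation}\label{eq:elementary}
[0,\alpha]\ni w\mapsto\beta\,\frac{1-w/\alpha}{1+\kappa w},\qquad
0<\alpha,\beta\le1,\quad\kappa\ge0.
\end{equation}
The graph of this map is the entire zero set, in the quadrant $w,w'\ge0$, of the
polynomial $w/\alpha+(1+\kappa w)w'/\beta-1$. Let $P_{e,k}$ be this polynomial
for the $k$-th coordinate of $\Phi_e$.

Number the vertices of an elementary network $0,\dots,V-1$. In
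$\Omega=[0,3V]^d$, consider the disjoint cubes $U_i=[3i,3i+2]^d$ and the maps
$w^i$ with coordinates $w^i_k(x)=(x_k-3i-1)^2$. The image of $\Leb|_{U_i}$ under
$w^i$ is $(w_1\cdots w_d)^{-1/2}dw$. For an edge $e$ from $i$ to $j$, put
\[
Q_e(x,y)=\sum_{k=1}^dP_{e,k}\big(w^i_k(x),w^j_k(y)\big)^2.
\]
Its zero set is $Z_e=\{(x,y)\in U_i\times U_j:w^j(y)=\Phi_e(w^i(x))\}$, which
misses the diagonal. The \emph{cost of the network} is
\begin{equation}\label{eq:costnet}
c(x,y)=|x-y|^2Q(x,y),\qquad Q=\prod\nolimits_eQ_e^2,
\end{equation}
transferred to $[0,1]^d$ by the dilation of ratio $3V$. In the next two proofs
we work with Lebesgue measure on $\Omega$, which only affects constants. The
letter $C$ denotes positive constants that depend only on the network.

\begin{proposition}\label{prop:unique}
If an elementary network has no nonzero circulation, then its cost satisfies
\emph{(SU)} with $T_*=\Id$.
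\end{proposition}

\begin{proof}
The identity has cost zero, so an optimal plan is concentrated on the diagonal
and the sets $Z_e$. Its part $\gamma$ off the diagonal has two equal marginals,
bounded by $\Leb$. Split $\gamma$ into measures concentrated on the sets $Z_e$,
and push the one on $Z_e\subset U_i\times U_j$ forward by $(w^i,w^j)$. Since the
cubes $U_i$ are disjoint, the result is a circulation. Hence $\gamma=0$.
\end{proof}

\begin{proposition}\label{prop:lower}
If an elementary network has a $\frac1N$-flow of mass $m$, then its cost
satisfies $\Err_N(c)\ge m/C-C/N$.
\end{proposition}

\begin{proof}
For each edge $e$ from $i$ to $j$, push $2^{-d}\gamma_e$ forward by
\[
x_k=3i+1+\sqrt{w_k},\qquad y_k=3j+1+\sqrt{w_k'},
\]
and let $\gamma$ be the sum of the images. The image of $dw$ has density at most
$2^d$, so both marginals of $\gamma$ equal one measure $\sigma\le\Leb$ of mass
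$2^{-d}m$. Thus $\pi=\gamma+(\Id\times\Id)_\#(\Leb-\sigma)$ is a plan. Moving
its mass in each product of grid cells to the corresponding grid point gives a
competitor for any optimal discrete plan $\pi_N$.

Let $q(x)=Q(x,x)$, so that $0<q_0\le q\le q_1$ for some constants $q_0,q_1$. Let
$\Delta=3V\sqrt d/(2N)$. Every source point is at distance at least $\Delta$
from every target point, with equality when they belong to the same cell. At
$\gamma$-a.e. point, one of the Lipschitz functions $\sqrt{Q_e}$ is at most
$C/N$. Hence $c\le C/N^4$ at the corresponding grid point. Therefore
\begin{equation}\label{eq:upper}
\I[\pi_N]\le\Delta^2\Big(\int_\Omega q\,d\Leb-q_02^{-d}m+\frac CN\Big).
\end{equation}

Let $K$ be a Lipschitz constant for $Q$ on $\Omega^2$, and let $\eta=q_0/(2K)$.
The function $t\mapsto t^2(q(x)-Kt)$ increases on $[0,\eta]$. So
$c(x,y)\ge\Delta^2(q(x)-K\Delta)$ whenever $\Delta\le|x-y|\le\eta$. Writing
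$m_N=\pi_N[\{|x-y|>\eta\}]$ and using $c\ge0$, we get
\begin{equation}\label{eq:lower}
\I[\pi_N]\ge\Delta^2\Big(\int_\Omega q\,d\Leb-q_1m_N-\frac CN\Big).
\end{equation}
Together, \eqref{eq:upper} and \eqref{eq:lower} give $m_N\ge m/C-C/N$.

It remains to compare $m_N$ with the three errors. The function $|x-y|$ is
$2$-Lipschitz and vanishes on the diagonal, so
$2W_1(\pi_N,\pi_{\Id})\ge\eta m_N$. Next,
\[
\eta^2m_N\le\int\big(|y|^2-|x|^2\big)\,d\pi_N-2\int x\cdot(y-x)\,d\pi_N
\le\frac CN+C\disc_1(T_N,\Id).
\]
Here we used that both marginals of $\pi_N$ discretize $\Leb$, and that $y$ can
be replaced by $T_N(x)$ in the second integral. Finally,
$d_1(T_N,\Id)\ge\disc_1(T_N,\Id)-C/N$.
\end{proof}

\subsection{Proof of Theorem B}

We first rewrite symmetric orientations in terms of reflections. For a triple
with sum $L$, let $(\rho_0,\rho_1,\rho_2,\rho_3)=(\ell_0,\ell_1,\ell_2,L)$. When
$f^\sigma=f$, equation \eqref{eq:orientation} says that $F=f_0+f_1+f_2$
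satisfies $F(t)+F(L-t)=1$. Put $(\chi_0,\chi_1,\chi_2,\chi_3)=(f_0,f_1,f_2,1-F)$.
Symmetric orientations then correspond to quadruples of functions
$\chi_j:(0,\rho_j)\to[0,1]$, extended by zero, such that
\begin{equation}\label{eq:reflections}
\chi_j(w)+\chi_j(\rho_j-w)=1\ \text{ on }(0,\rho_j),\qquad
\sum\nolimits_j\chi_j=1\ \text{ on }(0,L).
\end{equation}

Take the triple $\ell$ of Remark \ref{rem:choice}, so that $L=1$, and let $\chi$
correspond to its orientation. Consider the elementary network with vertices
$0,1,2,3$ and, for each $i\ne j$, an edge from $i$ to $j$ carrying the
reflection $w\mapsto\rho_j-w$ of $[0,\rho_j]$. Up to a positive factor, its cost
on $[0,12]^2$ is
\[
(x-y)^2\prod_{i\ne j}\big[(x-3i-1)^2+(y-3j-1)^2-\rho_j\big]^4.
\]
It has degree $98$ and vanishes on the diagonal and on twelve circles.

\smallskip\noindent\emph{Step 1: every circulation is zero.}
Let $u_i$ be the density of $m_i$, and let $u_{ij}$ be the density of the first
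marginal on the edge from $i$ to $j$. They vanish outside $[0,\rho_i]$ and
$[0,\rho_j]$ respectively, and
\[
u_i(w)=\sum_{j\ne i}u_{ij}(w),\qquad u_j(\rho_j-w)=\sum_{i\ne j}u_{ij}(w).
\]
The set $S_j=\{w\in(0,\rho_j):u_j(w)+u_j(\rho_j-w)>0\}$ is invariant under
$w\mapsto\rho_j-w$. Up to a null set, $w\in S_j$ if and only if
$u_{ij}(w)+u_{ji}(w)>0$ for some $i\ne j$. Hence almost every point of
$S=\bigcup_jS_j$ lies in at least two of these sets. By \eqref{eq:reflections},
\[
\Leb[S]\le\frac12\sum_j\Leb[S_j]=\sum_j\int_{S_j}\chi_j\,dw
\le\sum_j\int_S\chi_j\,dw=\Leb[S].
\]
Both inequalities are thus equalities. Almost every point of $S$ lies in exactly
two of the sets $S_j$, and $\chi_j=0$ on $S\setminus S_j$. Redefining each
$\chi_j$ to be $\frac12$ on $S_j$ therefore preserves \eqref{eq:reflections}.
All orientations of $\ell$ are integral, so $S$ is null and the circulation is
zero.

\smallskip\noindent\emph{Step 2: there are approximate flows of large mass.}
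Let $n=n(N)$. Take $\ell'$ and $f'$ from Proposition \ref{prop:bands} iii), with
the corresponding $\rho'$ and $\chi'$. Then
$0\le\rho_j-\rho'_j\le1/k_n\le1/N$. By \eqref{eq:reflections}, the set
$S'_j=\{\chi'_j=\frac12\}$ is invariant under $w\mapsto\rho'_j-w$, and almost
every point of $\bigcup_jS'_j$ lies in exactly two of these sets.

On the edge from $i$ to $j$, place the image of $\Leb|_{S'_i\cap S'_j}$ under
$w\mapsto(w,\rho'_j-w)$. At the vertex $j$, the outgoing and the incoming
marginals both add up to $\Leb|_{S'_j}$. This is a $\frac1N$-flow of mass at
least $\Leb[S'_0]\ge3^{-n-1}$.

By Propositions \ref{prop:unique} and \ref{prop:lower} and by
\eqref{eq:choice}, hypothesis (SU) holds with $T_*=\Id$, and for large $N$
\[
\Err_N(c)\ge3^{-n}/C-C\,4^{-n}\ge4^{-n}\ge r_N.
\]
This proves Theorem B. \qed

\subsection{Proof of Corollary B}

Apply Theorem B with $r_N=N^{-1/2}+\omega(N^{-1/2})^{1/2}$. Spread each atom of
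an optimal discrete plan uniformly over its product of cells. This gives a plan
$\pi$, and changes the cost by $O(1/N)$. By \eqref{eq:source}, for large $N$ we
have
\[
\I[\pi]-\I_*\le N^{-1/2},\qquad
W_1(\pi,\pi_*)\ge r_N-1/N>\omega(N^{-1/2})^{1/2}.
\]
For any fixed $C$, the last quantity is eventually at least
$C\omega(N^{-1/2})$. \qed

\subsection{Discussion}

Corollary B also holds for the quadratic cost between measures on two polynomial
arcs. Write $c(x,y)=\sum_{k=0}^{98}x^kb_k(y)$ and consider the bi-Lipschitz
embeddings
\[
\Gamma_1(x)=(x,0,1,x,\dots,x^{98}),\qquad
\Gamma_2(y)=\big(0,y,-\tfrac12b_0(y),\dots,-\tfrac12b_{98}(y)\big).
\]
Then $|\Gamma_1(x)-\Gamma_2(y)|^2=c(x,y)+|\Gamma_1(x)|^2+|\Gamma_2(y)|^2$. So
the quadratic problem between the two images of $\Leb$ has the same solutions
and the same cost gaps as ours. In particular, the dimension assumption in the
coercivity theorem of \cite{Fo} cannot be replaced by (SU) together with
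analyticity of the data.

\section{Slow Convergence to the Identity II}\label{sec:id2}

To obtain integer coefficients we let a computation produce the scales. We build
a network in which a circulation must pass through infinitely many bottlenecks,
which tighten very slowly.

\subsection{Rational Networks}

Call a network \emph{rational} if each $\Phi_e$ acts on each coordinate by an
increasing M\"obius map with rational coefficients between nondegenerate
intervals with rational endpoints. Loops are allowed.

\begin{lemma}\label{lem:rational}
To each rational network one can effectively associate a polynomial cost $c\ge0$
with integer coefficients, vanishing on the diagonal, for which the conclusions
of Propositions \ref{prop:unique} and \ref{prop:lower} hold.
\end{lemma}

\begin{proof}
Let $\psi_\kappa(w)=(1-w)/(1+\kappa w)$. The composition
$\psi_\kappa\circ\psi_{\kappa'}$ multiplies $w/(1-w)$ by
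$(1+\kappa')/(1+\kappa)$. Hence every increasing rational M\"obius map of
$[0,1]$ onto itself has this form, with rational $\kappa,\kappa'\ge0$. An
increasing rational M\"obius map from $[a,b]$ onto $[a',b']$ is therefore
obtained by applying successively
\[
b-w,\quad1-\frac w{b-a},\quad\psi_{\kappa'}(w),\quad\psi_\kappa(w),\quad
(b'-a')(1-w),\quad b'-w.
\]
These six maps have the form \eqref{eq:elementary}, and the domain of their
composition is exactly $[a,b]$.

Replace each edge by a path of six edges accordingly. Let $c$ be the cost of the
resulting elementary network, multiplied by a common denominator. A nonzero
circulation of the new network gives a nonzero circulation of the old one, by
the balance at the new vertices. Conversely, take a $\delta$-flow of the old
network. Along each path, follow the first five maps exactly and put the error
on the sixth. The maps are bi-Lipschitz, so the densities at the new vertices
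are at most $C$. Dividing by $C$ gives a $\delta$-flow of the new network.
\end{proof}

The bottlenecks come from the following lemma, proved in the Appendix.

\begin{lemma}\label{lem:arith}
Let $\tau$ be a computable function on the nonnegative integers. There are
integers $D,M\ge2$, $a_0\ge1$ and $A_j,B_j\ge0$, for $0\le j<M$, with the
following property. If $G(Mb+j)=A_jb+B_j$ for integers $b\ge0$, and
$a_{n+1}=G(a_n)$, then
\begin{equation}\label{eq:arith}
\sup_n\frac{a_n}{D^n}=\infty,\qquad
a_n\le M2^kD^n\quad\text{whenever }k\ge1\text{ and }n\le\tau(k).
\end{equation}
\end{lemma}

\subsection{Proof of Theorem C}

Since the rate is computable and tends to zero, there is a strictly increasing
computable $\tau$ with $\tau(k-1)\ge17^k$ and $r_{\tau(k-1)}\le17^{-k}$ for all
$k\ge1$. Apply Lemma \ref{lem:arith} and put $\lambda=D^{-4}$.

We use the coordinates $t_i=w_i/(1-w_i)\in[0,\infty]$, in which
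\begin{equation}\label{eq:area}
dw=(1+t_1)^{-2}(1+t_2)^{-2}\,dt.
\end{equation}
Consider the network with vertices $o,u,z,v_0,\dots,v_{M-1}$ and the following
edges.
\[
\begin{array}{l|l|l}
\text{edge}&\text{domain}&\text{image of }(t_1,t_2)\\\hline
o\to u&t_2\le\lambda&(t_1,\ t_2/\lambda)\\
u\to u&t_1\ge M&(t_1-M,\ t_2+1)\\
u\to v_j&j\le t_1\le j+1&(t_1-j+B_j,\ t_2)\\
v_j\to v_j&t_2\ge1&(t_1+A_j,\ t_2-1)\\
v_j\to o&t_2\le1&(t_1,\ t_2)\\
o\to z&\lambda\le t_2\le1&(t_1,\ (t_2-\lambda)/(1-\lambda))\\
z\to z&t_1\ge1&(t_1-1,\ t_2)\\
z\to o&t_1,t_2\le1&(t_1+a_0,\ t_2)
\end{array}
\]
In the coordinates $w$ this is a rational network. Let $c$ be the cost given by
Lemma \ref{lem:rational}, and write $\square_{a,b}=(a,a+1)\times(b,b+1)$ for
integers $a,b\ge0$.

The domains of the edges leaving a vertex overlap only in null sets. So the
network defines, up to null sets, a partial map $\Psi$ on the disjoint union of
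one copy of $(0,\infty)^2$ per vertex. Each loop decreases a coordinate by at
least $1$, so every infinite orbit visits $o$. For $0<\theta<1$, the first
return map to $o$ is
\begin{equation}\label{eq:return}
(a+\theta,\ t_2)\mapsto
\begin{cases}
(G(a)+\theta,\ t_2/\lambda)&\text{if }0<t_2<\lambda,\\
(a_0+\theta,\ (t_2-\lambda)/(1-\lambda))&\text{if }\lambda<t_2<1.
\end{cases}
\end{equation}

\smallskip\noindent\emph{Step 1: every circulation is zero.}
The vertex measures of a circulation form a finite, absolutely continuous,
$\Psi$-invariant measure. Its restriction $m_o$ is invariant under the first
return map. Let $\beta$ be the mass of $m_o$. In the second coordinate,
\eqref{eq:return} is a Bernoulli map, which preserves Lebesgue measure on
$(0,1)$ and is ergodic for it. Hence the second marginal of $m_o$ is
$\beta\,dt_2$.

The points with $\lambda<t_2<\lambda+(1-\lambda)\lambda^{n+1}$ lie, after $n+1$
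returns, in $(a_n,a_n+1)\times(0,\lambda)$. So this rectangle has $m_o$-measure
at least $\beta(1-\lambda)\lambda^{n+1}$. Suppose that $a_n\ge4M$, and let
$b=\lfloor a_n/(2M)\rfloor$ and $a=a_n-Mb$. Then $\Psi^{b+1}$ maps the rectangle
into $\square_{a,b}$ at the vertex $u$.

Both $a$ and $b$ are at least $a_n/(4M)\ge1$. On $\square_{a,b}$ we thus have
$(w_1w_2)^{-1/2}\le2$. By invariance and \eqref{eq:area},
\[
\beta(1-\lambda)\lambda^{n+1}\le m_u[\square_{a,b}]\le Ca_n^{-4}.
\]
Hence $\beta\le C(D^n/a_n)^4$, and \eqref{eq:arith} gives $\beta=0$. Since every
infinite orbit visits $o$, invariance shows that the whole circulation is zero.

\smallskip\noindent\emph{Step 2: if $N\le\tau(k)$, there is a $\frac1N$-flow of
mass at least $16^{-k}/C$.}
Start at $o$ with the measure $dt$ on $(a_0,a_0+1)\times(\lambda^N,1)$. Move it
by $\Psi$ until it is about to cross the edge $z\to o$. After $n$ returns to
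$o$, the remaining mass has density $\lambda^n$ on
$(a_n,a_n+1)\times(\lambda^{N-n},1)$, and none remains for $n=N$.

The part that leaves for $z$ at each stage is uniform on a unit square. So all
the mass finally arrives uniformly distributed on $\square_{0,0}$ at $z$. Send
it across the edge $z\to o$ by
\[
(t_1,t_2)\mapsto\big(t_1+a_0,\ \lambda^N+(1-\lambda^N)t_2\big).
\]
This restores the initial measure. It differs from the map on that edge by at
most $\lambda^N\le1/N$ in the coordinates $t$, and hence in the coordinates $w$.
Adding up all the moves gives a balanced family $(\gamma_e)$ of mass at least
$\frac12$.

It remains to bound the densities. From its $n$-th return to $o$ until just
before its next arrival there, the moving mass has density at most $\lambda^n$
with respect to $dt$. During that stage it occupies each square $\square_{a,b}$
at each vertex at most once, and only if
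\[
1+\max\{a,b\}\le1+\max\{a_n,a_{n+1}\}\le C2^kD^n.
\]
The last inequality follows from \eqref{eq:arith}, since $n+1\le N\le\tau(k)$.
Summing $\lambda^n=D^{-4n}$ over these $n$ bounds the total density on
$\square_{a,b}$ by $C16^k(1+\max\{a,b\})^{-4}$. By \eqref{eq:area}, every vertex
measure is at most $C16^k\,dw$. Dividing by $C16^k$ gives the required flow.

\smallskip
By Step 1 and Lemma \ref{lem:rational}, hypothesis (SU) holds with $T_*=\Id$. By
Step 2, for large $k$ and $\tau(k-1)<N\le\tau(k)$ we have
\[
\Err_N(c)\ge16^{-k}/C-C\,17^{-k}\ge17^{-k}\ge r_N.
\]
This proves Theorem C. \qed

\subsection{Discussion}

For plans, Theorem C cannot be strengthened.

\begin{proposition}\label{prop:computable}
Let $d=2$ and let $c$ be a polynomial cost with integer coefficients satisfying
\emph{(KU)}. There is a computable rate $(r_N)$ such that
$W_1(\pi_N,\pi_*)\le r_N$ for all optimal discrete plans $\pi_N$ on the
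staggered $N$-grid.
\end{proposition}

\begin{proof}
Let $K$ be an integer Lipschitz constant for $c$, and let $h=2/N$. Let $\Pi_N$
be the rational polytope of $4Kh$-optimal discrete plans on the staggered
$N$-grid. Its $W_1$-diameter is attained at a pair of vertices, so it can be
computed to any precision. It tends to zero by \cite[Theorem A]{Fr}.

For $N'\ge N$, spread the atoms of $\pi_{N'}$ over their cells and discretize
the result on the $N$-grid. By \eqref{eq:source} this gives an element of
$\Pi_N$, and so does the discretization of $\pi_*$. Hence
$W_1(\pi_{N'},\pi_*)\le\operatorname{diam}\Pi_N+3h$. Compute a rational upper
bound $e_N$ for the right side with error at most $h$, and put
$r_N=\min\{e_1,\dots,e_N\}$.
\end{proof}

\begin{remark}
The construction also shows that no algorithm decides (KU) or (SU) for
polynomial costs with integer coefficients when $d=2$. Indeed, the machine in
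the Appendix can be built from any program for a partial function $\tau$. If the
program halts on every positive input, Step 1 gives (SU). Otherwise $a_n/D^n$ is
bounded, and Step 2 applies with one $k$ for all $N$. Then
$\liminf_N\Err_N(c)>0$, so (KU) fails by \cite[Theorem A]{Fr}.
\end{remark}

We have not tried to minimize the degrees $32$ and $98$. We do not know whether
Theorem C holds for $d=1$.

\section*{Appendix: Proof of Lemma \ref{lem:arith}}

A \emph{register machine} has finitely many states and finitely many registers
$R_1,\dots,R_q$ holding nonnegative integers. In each state it either increments
a given register, or tests a given register and decrements it if it is nonzero.
The next state depends only on the current state and the outcome of the test.
Every partial computable function is computed by such a machine
\cite[Chapter 11]{Mi}.

Consider a machine that starts with empty registers and performs rounds
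$k=1,2,\dots$ as follows. It increments $R_1$ to $k$ and copies this value to
another register, by emptying and refilling $R_1$. It then computes $\tau(k)$ in
$R_2,\dots,R_q$, and finally empties those registers. We have $R_1\le k$ during
the first $k$ rounds. These rounds take at least $\tau(k)$ steps, because a
register reaches the value $\tau(k)$.

We encode the run as in \cite{Co}, with an extra prime that controls the growth.
Choose distinct primes $p_1=2,p_2,\dots,p_q$ for the registers and $p(s)$ for
the states $s$. Let $M$ be their product, and let $D>M$ be prime. If the state
and the registers after $n$ steps are $s(n)$ and $R_i(n)$, set
\[
a_n=p(s(n))\;2^{R_1(n)}\,D^n\prod_{i=2}^q\Big(\frac{p_i}D\Big)^{R_i(n)}.
\]
This is an integer, since $\sum_iR_i(n)\le n$. We always have
$a_n\le M2^{R_1(n)}D^n$, and at the end of round $k$ we have $a_n\ge2^kD^n$.
This proves \eqref{eq:arith}.

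The residue $j$ of $a_n$ modulo $M$ determines the state and which registers are
empty. It therefore determines the ratio $\xi_j=a_{n+1}/a_n$. This ratio is
$p(s(n+1))/p(s(n))$ times one of the numbers $D$, $2D$, $D/2$, $p_i$ and
$D^2/p_i$. Hence $A_j=M\xi_j$ is an integer. Writing $a_n=Mb+j$, we see that
$B_j=j\xi_j=a_{n+1}-A_jb$ is a nonnegative integer too.

To make the construction effective, define $\xi_j$ from the instructions for
every residue $j$ that is divisible by exactly one of the primes $p(s)$. The
denominator of $\xi_j$ divides both $j$ and $M$, so $A_j$ and $B_j$ are still
integers. For the other residues put $A_j=B_j=0$. Then $a_{n+1}=G(a_n)$ for all
$n$. \qed

\end{document}
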